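\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\MI}{\mathcal I}
\newcommand{\ML}{\mathcal L}
\newcommand{\MP}{\mathcal P}
\newcommand{\MF}{\mathcal F}
\newcommand{\MN}{\mathcal N}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Relaxation to the Pareto law of wealth]{Relaxation to the Pareto law of wealth: the exact entropy rate, and cutoff for $N$ agents in the finite variance regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{\textbf{Abstract.}
We find, for every initial probability measure on $\R_+$, the exact exponential rate at which the solution of the Fokker--Planck equation for wealth approaches its inverse Gamma equilibrium in relative entropy. The rate is positive if and only if the datum has a finite moment of some positive order. We then study the underlying mean-field system of $N$ agents. For every Pareto index $\kappa>1$, the relative wealths reach equilibrium in total variation in a time of order $\log N$. For $\kappa>2$ we prove cutoff, and we compute its time, its $\log\log N$ correction and its limit profile, which is the distance between two Poisson processes. The cutoff time is longer than the spectral gap suggests. It is realized when $N^{1/(\kappa+1)}$ agents initially own all the wealth.}
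\end{center}

\section{Introduction}

The subject of this paper is the time needed by a trading society to reach its Pareto distribution of wealth. In the mean-field model of Bouchaud and M\'ezard \cite{BM}, the wealths of $N$ agents satisfy
\begin{equation}\label{BM}
dW_i=\lambda(m-W_i)\,dt+\sqrt\sigma\,W_i\,dB_i,\qquad m=\frac1N\sum_{j=1}^NW_j,
\end{equation}
where $\lambda,\sigma>0$ and the $B_i$ are independent Brownian motions. Replacing $m$ by $1$ leads to the Fokker--Planck equation
\begin{equation}\label{FP}
\frac{\partial f}{\partial t}=\frac\sigma2\frac{\partial^2}{\partial x^2}(x^2f)+\lambda\frac{\partial}{\partial x}\big((x-1)f\big),\qquad x\in\R_+,
\end{equation}
which is also a limit of Boltzmann-type models of trade \cite{CPT}. We choose the unit of time so that $\sigma=2$. In general, all rates have to be multiplied by $\sigma/2$. With $\mu=2\lambda/\sigma$ and the Pareto index $\kappa=1+\mu$, the equilibrium of \eqref{FP} is the inverse Gamma law
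\[
\nu(dx)=f_\infty(x)\,dx=C_\kappa\,x^{-1-\kappa}e^{-\mu/x}\,dx,\qquad C_\kappa=\mu^\kappa/\Gamma(\kappa).
\]

Furioli, Pulvirenti, Terraneo and Toscani \cite{FPTT} ask for the exact rate of relaxation of \eqref{FP}. They point out that exponential decay of the relative entropy
\[
H(f|f_\infty)=\int_{\R_+} f\log\frac f{f_\infty}\,dx
\]
had not been established. They prove a Chernoff (Poincar\'e) inequality for $\nu$ with the natural weight $x^2$, with spectral gap $\kappa-1$ when $\kappa>2$. Their logarithmic Sobolev inequalities require larger weights, and so concern the modified equations of \cite{FPTT20}.

Several related facts are known. The spectrum of \eqref{FP} goes back to Wong \cite{Wo}. Torregrossa and Toscani studied strong convergence \cite{TT1}, and obtained the rates $a(\kappa-a)$ in Fourier metrics of order $a<\kappa$ \cite{TT2}. If $f_0/f_\infty\in L^p(\nu)$ for some $p>1$, the Poincar\'e inequality yields some exponential decay by general arguments \cite{CGR}. The slow relaxation of Pareto tails in models of random growth is the theme of \cite{GLLM}.

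Our first result answers the question of \cite{FPTT} for all data. The exact decay rate of the entropy is
\[
\min\{\kappa a_*,\ 2j_*(\kappa-j_*)\}.
\]
Here $a_*$ is the supremum of the orders of the finite moments of $f_0$, and $j_*$ is the first integer order below $\min\{a_*,\kappa/2\}$ at which the moments of $f_0$ and $f_\infty$ differ ($j_*=\kappa/2$ if there is none).

The question behind this one concerns the society \eqref{BM} itself. Its wealths have no nontrivial steady state \cite{Me}. The relative wealths $X_i=W_i/m$ do have one, $\Pi_N$, for which we know no closed form. Let $d_N(t)$ be the total variation distance between the law of $(X_1(t),\dots,X_N(t))$ and $\Pi_N$, maximized over the initial states, and set
\begin{equation}\label{tN}
\theta=\frac\kappa{\kappa+1},\qquad r=\frac{\kappa^2}{\kappa+1}=\kappa\theta=\kappa-\theta,\qquad
t_N=\frac1r\Big(\log N-\frac1{2\theta}\log\log N\Big).
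\end{equation}
Our main result states that, when $\kappa>2$, that is when $\nu$ has finite variance,
\begin{equation}\label{main}
\lim_{N\to\infty}d_N(t_N+\tau)=\Psi\big(c_\kappa e^{-r\tau}\big),\qquad\tau\in\R .
\end{equation}
The constant $c_\kappa$ is explicit, and $\Psi$, which goes continuously from $0$ to $1$, is the distance between two explicit Poisson processes. Thus the distance falls from $1$ to $0$ in a bounded window around $t_N$. This is a cutoff in the sense of \cite{Di}. For $1<\kappa\le2$ we prove less: the time of relaxation is at least $t_N-O(1)$ and at most $C\log N$.

The value of $r$ has a simple heuristic explanation. At equilibrium, the richest member of a given group of $n$ agents owns about $n^{1/\kappa}$. If the group initially shares all the wealth, at time $t$ its richest member still owns about $(N/n)\exp(-\kappa t+2\sqrt{t\log n})$. The time at which the two quantities meet is largest for $n=N^{1/(\kappa+1)}$, and then equals $r^{-1}\log N$.

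The closest results on cutoff concern conservative exchanges: the mean-field zero-range process \cite{MS} and, in Wasserstein distance, the models of \cite{CDSZ,CQS}. In these works a worst initial state puts all the mass on one site. For \eqref{BM} with $\kappa>2$ this is not so, and an oligarchy is forgotten later than a single owner. For diffusions there are general criteria for cutoff, based on curvature or related assumptions \cite{Sa,Pe}. They are not designed to locate the cutoff, and we do not use them. Our main device is to rank the agents by initial wealth, and to let each of them feel only the fluctuations of the mean caused by the initial wealth of those ranked above. The resulting system is close to \eqref{BM}, and its likelihood can be computed one agent at a time.

Section \ref{sec:entropy} treats equation \eqref{FP}. Section \ref{sec:agents} contains the estimates for \eqref{BM} that hold for all $\kappa>1$, and Section \ref{sec:cutoff} the proof of \eqref{main}.

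\section{Relaxation in relative entropy for the Fokker--Planck equation}\label{sec:entropy}

For a Brownian motion $B$ and a continuous adapted process $b$, put
\[
G(t)=e^{\sqrt2B(t)-\kappa t},\qquad Jb(t)=\mu\int_0^tb(s)\frac{G(t)}{G(s)}\,ds,\qquad S=J1.
\]
Then $W=W(0)G+Jb$ is the solution of
\begin{equation}\label{one}
dW=\mu(b-W)\,dt+\sqrt2\,W\,dB.
\end{equation}
The semigroup $P_tg(x)=E\,g(xG(t)+S(t))$ has generator $\ML g=x^2g''+\mu(1-x)g'$ and is symmetric in $L^2(\nu)$. By the solution of \eqref{FP} we mean $f(t)=f_0P_t$. We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$.

We shall use three elementary facts. By time reversal, $(G(t),S(t))$ has the same law as $(G(t),\mu\int_0^tG)$. For every $a$ we have $E\,G(t)^a=e^{-a(\kappa-a)t}$. Last, for every $a$ and $\xi>0$, the density of $\xi G(t)$ can be written as
\begin{equation}\label{dens}
\frac{\xi^ae^{-a(\kappa-a)t}}{\sqrt{4\pi t}}\;x^{-1-a}\exp\Big\{-\frac{\big(\log(x/\xi)+(\kappa-2a)t\big)^2}{4t}\Big\}.
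\end{equation}

\subsection{A regularizing estimate}

The next lemma turns decay in the ideal metrics of Zolotarev \cite{Zo} into decay in $L^p(\nu)$. Its first step is the coupling by change of measure of \cite{ATW}.

\begin{lem}\label{reg}
Let $0<a<\kappa$, let $k$ be the largest integer smaller than $a$, and let $q=\kappa/a$. For every bounded Borel function $g$, the function $\phi=P_1g$ belongs to $C^k[0,\infty)$, and
\[
|\phi^{(k)}(x)-\phi^{(k)}(y)|\le C(a,\kappa)\,\|g\|_q\,|x-y|^{a-k},\qquad x,y\ge0 .
\]
\end{lem}

\begin{proof}
Let $t=1/4$ and $1/2\le x/y\le2$. The process $\widetilde W(s)=(y+(x-y)s/t)G(s)+S(s)$ goes from $y$ to $xG(t)+S(t)$. It solves \eqref{one} with $b=1$ and with $B$ replaced by $B+\int\eta$, where $\eta=(x-y)G/(\sqrt2\,t\widetilde W)$. Since $|\eta|\le C|x-y|/x$, Girsanov's theorem gives
\[
P_tg(y)=E\big[D\,g(xG(t)+S(t))\big],\qquad (E|D-1|^l)^{1/l}\le C_l|x-y|/x\quad(1\le l<\infty).
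\]
H\"older's inequality with exponent $l=\sqrt q$ yields
\[
|P_tg(y)|^l\le C\,P_t|g|^l(x),\qquad |x(P_tg)'(x)|^l\le C\,P_t|g|^l(x).
\]
We integrate the first inequality in $\nu(dx)$ over $[y,2y]$, and get $|P_tg(y)|^l\le C\|g\|_l^l\,y^\kappa e^{\mu/y}$. Applying this bound to $|g|^l$, we find
\begin{equation}\label{harn}
|P_tg(x)|+|x(P_tg)'(x)|\le C\|g\|_q\,x^ae^{\mu/(qx)}.
\end{equation}
By density, this holds for all $g\in L^q(\nu)$.

A symmetric Markov semigroup is analytic in $L^q$ for $1<q<\infty$ \cite[Ch.~III]{St}. Hence $\ML^jP_{1/4}$ is bounded in $L^q(\nu)$, and each function $g_j=\ML^jP_{1/2}g$ obeys the bound \eqref{harn}. With $\partial=x\,d/dx$ we have $\partial^2g_j=g_{j+1}+(\kappa-\mu/x)\partial g_j$. By induction, $\partial^ng_j$ obeys the same bound multiplied by $(1+1/x)^n$. Therefore, for a fixed $c\in(1/q,1)$,
\begin{equation}\label{der}
|g_0^{(n)}(x)|\le C_n\|g\|_q\,x^{a-n}e^{c\mu/x},\qquad n\ge0 .
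\end{equation}

Next we show that $E\,e^{c\mu/S(1/2)}<\infty$. For $x>0$ the process $z=\mu/(xG+S)$ solves $dz=z(\kappa+1-z)dt-\sqrt2z\,dB$. Let $\gamma(s)=4cs^2$ for $s\le1/2$. The drift of $e^{\gamma z}$ is
\[
e^{\gamma z}\big[(\gamma'+(\kappa+1)\gamma)z-\gamma(1-\gamma)z^2\big]\le e^{\gamma z}\big[C\sqrt\gamma\,z-(1-c)\gamma z^2\big].
\]
The right side is positive only where $\sqrt\gamma z$ is bounded, so it is bounded above by a constant. By localization and Fatou's lemma $E\,e^{cz(1/2)}\le C$ uniformly in $x$, and we let $x\to0$.

Finally $\phi(x)=E\,g_0(xG+S)$, with $G$ and $S$ taken at time $1/2$. By \eqref{der} we may differentiate $k$ times under the expectation. Integrating \eqref{der} with $n=k+1$ then gives
\[
|\phi^{(k)}(x)-\phi^{(k)}(y)|\le C\|g\|_q\,|x-y|^{a-k}\,E\big[G^ae^{c\mu/S}\big].
\]
The last factor is finite by H\"older's inequality, since the previous step holds for every $c<1$.
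\end{proof}

\subsection{The exact rate of relaxation}

\begin{thm}[Exact entropy rate]\label{rate}
Let $\kappa>1$, and let $f_0\ne\nu$ be a probability measure on $[0,\infty)$. Let $a_*=\sup\{a\ge0:\int x^adf_0<\infty\}$. Let $j_*$ be the least positive integer $j<\min\{a_*,\kappa/2\}$ such that $\int x^jdf_0\neq\int x^jd\nu$, and let $j_*=\kappa/2$ if there is none. Then, with the convention $\sup\emptyset=0$,
\[
\sup\big\{\gamma>0:\ H(f(t)|f_\infty)=O(e^{-\gamma t})\text{ as }t\to\infty\big\}=\min\{\kappa a_*,\ 2j_*(\kappa-j_*)\}.
\]
\end{thm}

\begin{proof}
Write $H(t)$ for the entropy and $R$ for the minimum. We first prove decay at every rate below $R$. Let $0<a<\min\{a_*,\kappa/2\}$, let $k,q$ be as in Lemma \ref{reg}, and let $p=\kappa/(\kappa-a)\in(1,2)$ be the exponent conjugate to $q$.

The polynomials of degree at most $k$ lie in $L^2(\nu)$. Moreover $P_tx^j$ equals $e^{-j(\kappa-j)t}x^j$ plus terms of lower degree. By symmetry, the orthonormal polynomials $Q_0,\dots,Q_k$ satisfy $P_tQ_j=e^{-j(\kappa-j)t}Q_j$. Put
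\[
Q=\sum_{j=1}^kc_jQ_j,\qquad c_j=\int Q_j\,df_0,\qquad \zeta=f_0-(1+Q)\nu .
\]
Then $c_j=0$ for $j<j_*$, and $c_{j_*}\ne0$ if $j_*\le k$. The signed measure $\zeta$ annihilates the polynomials of degree at most $k$, and $\int x^ad|\zeta|<\infty$ because $a+k<\kappa$.

Let $\phi=P_1g$. Since $(P_t\phi)^{(k)}(x)=E[G(t)^k\phi^{(k)}(xG(t)+S(t))]$, Lemma \ref{reg} shows that $P_t\phi$ differs from its Taylor polynomial of degree $k$ at $0$ by at most $C\|g\|_qe^{-a(\kappa-a)t}x^a$. We integrate against $\zeta$ and use duality. For $t\ge1$ we obtain
\begin{equation}\label{split}
u(t):=\frac{f(t)}{f_\infty}-1=P_tQ+v(t),\qquad\|v(t)\|_p\le Ce^{-a(\kappa-a)t}.
\end{equation}
Now $(1+u)\log(1+u)-u\le C\min\{u^2,|u|^p\}\le 4C\big((P_tQ)^2+|v|^p\big)$. Hence
\[
H(t)\le C\big(e^{-2j_*(\kappa-j_*)t}+e^{-\kappa at}\big).
\]
Since $2j_*(\kappa-j_*)\le\kappa^2/2$, letting $a$ increase gives every rate below $R$.

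Suppose now that $H(t)=O(e^{-\gamma t})$ with $\gamma>R$. There are three cases.

\emph{Case 1: $R=\kappa a_*$.} Choose $a\in(a_*,\kappa)$ with $\kappa a\le\gamma$. The variational formula for the entropy gives $\int_Af(t)\le H(t)+2\nu(A)$ for every set $A$. For $A=(e^{at},\infty)$ this is $O(e^{-\kappa at})$. On the other hand $W(t)\ge W(0)G(t)$, so
\[
\int_Af(t)\ge f_0\big(x>e^{(\kappa-a)t}\big)\,\Prob\big(\sqrt2B(t)>2at\big)\ge c\,t^{-1/2}e^{-a^2t}f_0\big(x>e^{(\kappa-a)t}\big).
\]
Thus $f_0(x>y)\le Cy^{-a}\sqrt{\log y}$ for large $y$, which contradicts $a>a_*$.

\emph{Case 2: $R<\kappa a_*$ and $j_*<\kappa/2$.} Take $a>j_*$ in \eqref{split}. The term of index $j_*$ dominates all the others, so $\|u(t)\|_1\ge ce^{-j_*(\kappa-j_*)t}$ for large $t$. This contradicts Pinsker's inequality $\|u\|_1^2\le2H$.

\emph{Case 3: $R<\kappa a_*$ and $j_*=\kappa/2$.} Here $a_*>\kappa/2$ and $R=\kappa^2/2$. We use the classical link between exponential functionals and the Liouville operator \cite{CMY}. Let
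\[
w(t,y)=e^{\kappa^2t/4-\kappa y/2}\int\exp(-e^yx)\,d(f(t)-\nu)(x).
\]
The moments of integer order below $\kappa/2$ agree. By Taylor's formula, $w_0=w(0,\cdot)$ is bounded, and $w_0(y)=c_0+O(e^{\delta y})$ as $y\to-\infty$ for some $c_0\in\R$ and $\delta>0$. Time reversal and the Cameron--Martin formula give
\[
w(t,y)=E\Big[w_0\big(y+\sqrt2B(t)\big)\exp\Big(-\mu\int_0^te^{y+\sqrt2B(s)}ds\Big)\Big].
\]
Put $\rho=2\sqrt\mu\,e^{y/2}$ and $\rho_0=2\sqrt\mu$. The modified Bessel functions $I_{2z}(\rho)$ and $K_{2z}(\rho)$ solve $g''=(z^2+\mu e^y)g$, and their Wronskian in $y$ has modulus $1/2$. So for $z>0$
\[
\frac12\int_0^\infty e^{-z^2t}w(t,0)\,dt=K_{2z}(\rho_0)\int_{-\infty}^0I_{2z}(\rho)w_0\,dy+I_{2z}(\rho_0)\int_0^\infty K_{2z}(\rho)w_0\,dy .
\]
By Pinsker's inequality $w(t,0)$ decays exponentially. Hence the left side is holomorphic and even near $z=0$. The first integral on the right equals $c_0/z+O(1)$ as $z\downarrow0$, so $c_0=0$. The right side is then holomorphic for $|\mathrm{Re}\,z|<\delta$.

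Recall that $K_{-2z}=K_{2z}$ and $I_{-2z}-I_{2z}=\frac2\pi\sin(2\pi z)K_{2z}$. Evenness therefore gives $\int_\R K_{2z}(\rho)w_0\,dy=0$ near $z=0$, and hence on the whole imaginary axis. Since $K_{i\tau}(\rho)=\int_0^\infty e^{-\rho\cosh s}\cos(\tau s)\,ds$, uniqueness for the Fourier transform shows that $\int_\R e^{-b\rho}w_0\,dy=0$ for all $b\ge1$. Uniqueness for the Laplace transform gives $w_0=0$ and then $f_0=\nu$, a contradiction.
\end{proof}

\begin{rem}
Among data of unit mean the smallest rate is $\min\{\kappa,\kappa^2/2\}$. For $\kappa>2$ this is $\lambda+\sigma/2$ in the original units, which is less than twice the spectral gap. Finite entropy alone gives no exponential rate, as a tail $x^{-1}(\log x)^{-3}$ shows.
\end{rem}

\section{Relaxation in total variation for a society of $N$ agents}\label{sec:agents}

In this section $\kappa>1$. We write $G_i,J_i,S_i$ for the objects built from $B_i$, so that $W_i=W_i(0)G_i+J_im$. The vector $X=W/m$ is a Feller process on the compact set $\Sigma_N=\{x\in[0,\infty)^N:\sum x_i=N\}$, and we denote its semigroup by $\MP_t$. It enters the interior at once, and there it is a nondegenerate diffusion. So it has a unique invariant law $\Pi_N$, which is exchangeable. We set
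\[
d_N(x,t)=\|\MP_t(x,\cdot)-\Pi_N\|_{TV}=\sup_A|\MP_t(x,A)-\Pi_N(A)|,\qquad d_N(t)=\sup_{x\in\Sigma_N}d_N(x,t).
\]

The $\ell^q$ norm on $\R^N$ is $|\cdot|_q$, with $|\cdot|=|\cdot|_2$, and $\bar v=N^{-1}\sum v_i$. Constants never depend on $N$ or on the initial states. We write $Y=O_P(a)$ if $Y/a$ is tight, and $Y=o_P(1)$ if $Y\to0$ in probability, both uniformly in the initial states.

It\^o's formula gives, for any solution of the linear system \eqref{BM} with a deterministic datum of any sign,
\begin{equation}\label{crude}
E|W(t)|^2\le e^{2t}|W(0)|^2,\qquad N^2E\big(m(t)-m(0)\big)^2\le e^{2t}|W(0)|^2 .
\end{equation}
If $W(0)\in\Sigma_N$, the mean $m$ is a positive martingale. In terms of the shares $\omega=X/N$,
\begin{equation}\label{logm}
\log m(t)=\sqrt2\int_0^t\omega\cdot dB-\int_0^t|\omega|^2ds .
\end{equation}

\subsection{Three estimates uniform in the number of agents}

\begin{lem}\label{mom}
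For $1<q<\kappa$ one has $E|\omega(t)|_q^q\le e^{-ct}+CN^{1-q}$. Moreover $\Pi_N(x_1>y)\le Cy^{-\kappa}$ for all $y>0$.
\end{lem}

\begin{proof}
We have $dX_i=[\mu(1-X_i)+2X_i(|\omega|^2-\omega_i)]dt+\sqrt2X_i(dB_i-\omega\cdot dB)$. Let $\phi$ be convex, with $\chi=2\phi'+x\phi''$ nondecreasing. The drift of $\sum\phi(X_i)$ is
\[
\sum_i\ML\phi(X_i)+N\sum_i\omega_i\chi(X_i)\big(|\omega|^2-\omega_i\big)-\sum_i\omega_iX_i^2\phi''(X_i)\le\sum_i\ML\phi(X_i).
\]
Indeed, the second sum is minus the covariance of $\chi(X_i)$ and $\omega_i$ under the weights $\omega_i$, and these two sequences are similarly ordered. For $\phi=x^q$ we have $\ML\phi\le C-cx^q$. This proves the first claim, and shows that $\int x_1^q\,d\Pi_N\le C$.

Next take $\phi'(x)=x^{-2}\int_0^xs\min\{s,y\}^\mu ds$. Then $\chi=\min\{x,y\}^\mu$, the function $\phi$ is convex, $\phi'\le x^\mu$, and
\[
\ML\phi=\mu\phi'-\frac\mu2\,y^\mu\big(x-y^2/x\big)_+ .
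\]
Invariance gives $\int\ML\phi(x_1)\,d\Pi_N\ge0$. Hence $\frac34y^\kappa\,\Pi_N(x_1>2y)\le\int x_1^\mu\,d\Pi_N\le C$.
\end{proof}

In the next two lemmas, $W$ and $W'$ start from $x,x'\in\Sigma_N$ and are driven by the same Brownian motions. Their difference $\Delta=W-W'$ solves \eqref{BM} as well.

\begin{lem}\label{contr}
Let $1<q<\kappa$ and $q\le2$. There is $c>0$ such that, uniformly for $0\le T\le\log N$,
\[
|X(T)-X'(T)|_q=O_P(e^{-cT})\,|x-x'|_q .
\]
\end{lem}

\begin{proof}
Let $D=\sum\Delta_i$, so that $D(0)=0$. Let $Y=D^2+|\Delta|^2$, $F_1=E|\Delta|_q^q$ and $F_2=E\,Y^{q/2}$. The drift of $|\Delta_i|^q$ is at most $-q(\kappa-q)|\Delta_i|^q+q\mu|\Delta_i|^{q-1}|D|/N$. That of $Y$ is at most $4|\Delta|^2+2\mu D^2/N$. Young's inequality, the concavity of $Y\mapsto Y^{q/2}$ and the bound $|\Delta|\le|\Delta|_q$ give
\[
F_1'\le-cF_1+CN^{1-q}F_2,\qquad F_2'\le CF_1+CN^{-1}F_2 .
\]
Thus $(F_2+Cc^{-1}F_1)'\le C'N^{1-q}F_2$. For $T\le\log N$ it follows that $F_2(T)\le CF_1(0)$, and then that $F_1(T)\le C(e^{-cT}+N^{1-q})F_1(0)$.

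By Lemma \ref{mom} we have $E\int_0^T|\omega|^2\le C$, so \eqref{logm} gives $1/m(T)=O_P(1)$. The conclusion follows from the identity $X-X'=(\Delta-D\omega')/m$, from Lemma \ref{mom} applied to $\omega'$, and from $N^{1-q}\le e^{-(q-1)T}$.
\end{proof}

\begin{lem}\label{feller}
Fix $t_0>0$. Then $\|\MP_{t_0}(x,\cdot)-\MP_{t_0}(x',\cdot)\|_{TV}\to0$ as $|x-x'|\to0$, uniformly in $N$.
\end{lem}

\begin{proof}
Let $\chi$ equal $1$ on $[0,t_0/2]$ and then decrease linearly to $\chi(t_0)=0$. The process $\widetilde W=\chi W+(1-\chi)W'$ goes from $x$ to $W'(t_0)$. It solves \eqref{BM} with $B_i$ replaced by $B_i+\int\eta_i$, where $\eta_i=\chi'\Delta_i/(\sqrt2\,\widetilde W_i)$.

Let $m_-$ be the minimum of $m$ and $m'$ on $[0,t_0]$. By \eqref{logm}, $1/m_-=O_P(1)$. We have $\widetilde W_i\ge m_-S_i$ and $|\Delta_i|\le|x_i-x_i'|G_i+S_i\sup|m-m'|$. On $[t_0/2,t_0]$, Jensen's inequality gives
\[
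G_i/S_i\le\Big(\mu\int_0^{t_0/2}G_i^{-1}\Big)^{-1}\le C\int_0^{t_0}G_i,
\]
which is square integrable. With \eqref{crude} and Doob's inequality, we get $\int_0^{t_0}|\eta|^2=O_P(|x-x'|^2)$.

Now switch $\eta$ off when $\int|\eta|^2$ reaches a level $\delta$. Girsanov's theorem and Pinsker's inequality bound the distance by $\sqrt\delta+\Prob(\int_0^{t_0}|\eta|^2\ge\delta)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{The order of the time of relaxation}

We call \emph{oligarchy} the state $x^o$ in which the first $n=\lceil N^{1-\theta}\rceil$ agents own $N/n$ each, and the others own nothing. Since $(1-\theta)/\kappa-\theta+(\kappa-2\theta)/r=0$, we have
\begin{equation}\label{center}
\log\frac{n^{1/\kappa}}{N/n}+(\kappa-2\theta)t=O(\log\log N)\qquad\text{if }t=t_N+O(1).
\end{equation}

\begin{thm}[Logarithmic time of relaxation]\label{order}
Let $\kappa>1$. Then
\[
\lim_{\tau\to+\infty}\ \liminf_{N\to\infty}\,d_N(t_N-\tau)=1,
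\]
and there is a constant $C=C(\kappa)$ such that $d_N(C\log N)\to0$.
\end{thm}

\begin{proof}
Apply Lemma \ref{contr} on $k$ consecutive intervals of length $\log N$, where $ck>1$. At the end $|X-X'|\le|X-X'|_q=O_P(N^{1-ck})$. Lemma \ref{feller} and integration in $\Pi_N(dx')$ give the second claim.

For the first, fix $M>1$ and let $A=\{\max_{i\le n}x_i>Mn^{1/\kappa}\}$. By Lemma \ref{mom}, $\Pi_N(A)\le CM^{-\kappa}$. Start from $x^o$ and let $t=t_N-\tau$. Then $X_i(t)\ge(N/n)G_i(t)/m(t)$ for $i\le n$, and $\Prob(m(t)>M)\le1/M$. We integrate \eqref{dens}, with $a=\theta$, over $[M^2n^{1/\kappa},2M^2n^{1/\kappa}]$. By \eqref{center} the Gaussian factor tends to $1$ there. Hence, for large $N$,
\[
\Prob\big((N/n)G_i(t)>M^2n^{1/\kappa}\big)\ge cM^{-2\theta}e^{\theta r\tau}n^{-\theta-\theta/\kappa}=cM^{-2\theta}e^{\theta r\tau}/n .
\]
The $G_i$ are independent, so $\MP_t(x^o,A)\ge1-1/M-\exp(-cM^{-2\theta}e^{\theta r\tau})$. Let $\tau\to\infty$, and then $M\to\infty$.
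\end{proof}

\section{Cutoff in the regime of finite variance}\label{sec:cutoff}

From now on $\kappa>2$, so that $2/3<\theta<1$ and $r>1$. On $(0,\infty)$ consider the measure $\MN(dv)=\theta^{-1}v^{-1-1/\theta}dv$. For $c>0$, let $\Psi(c)$ be the total variation distance between the Poisson processes with intensities $c\,\MN$ and $c(1+v)\MN$.

Since $\int(\sqrt{1+v}-1)^2d\MN<\infty$, the two Poisson laws are equivalent. Under the first one, their likelihood ratio $\Lambda_c$ satisfies (see \cite[Ch.~IV]{JS})
\[
E\Lambda_c^z=e^{c\psi(z)},\qquad\psi(z)=\int F_z\,d\MN,\qquad F_z(v)=(1+v)^z-1-zv,\qquad0<z<1 .
\]
We have $\Psi(c)=E(1-\Lambda_c)_+$. The case $z=1/2$ shows that $\Psi(0^+)=0$ and $\Psi(+\infty)=1$. In law, $\Lambda_{c+c'}$ is the product of independent copies of $\Lambda_c$ and $\Lambda_{c'}$. Hence $\Psi(c)\le\Psi(c+c')\le\Psi(c)+\Psi(c')$, and $\Psi$ is continuous.

\begin{thm}[Cutoff and its profile]\label{cutoff}
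Let $\kappa>2$, let $\theta,r,t_N$ be given by \eqref{tN}, and let
\[
c_\kappa=\frac{\Gamma(\kappa)^{1/\kappa}}{\kappa(\kappa-1)}\Big(\frac r{4\pi}\Big)^{1/(2\theta)} .
\]
For every $\tau\in\R$,
\[
\lim_{N\to\infty}d_N(t_N+\tau)=\lim_{N\to\infty}d_N(x^o,t_N+\tau)=\Psi\big(c_\kappa e^{-r\tau}\big).
\]
On the other hand, let $x\in\Sigma_N$ be a sequence of states such that, for some $\delta>0$, the agents with $N^{\theta-\delta}\le x_i\le N^{\theta+\delta}$ own a vanishing share of the total wealth. Then $d_N(x,t_N+\tau)\to0$ for every $\tau\in\R$.
\end{thm}

\begin{rem}
In the original units the cutoff time is $(\lambda+\sigma)(\lambda+\sigma/2)^{-2}\log N$ to leading order. Since $r<\kappa<2(\kappa-1)$, it is longer than the times suggested by the spectral gap and by the entropy rate for data of unit mean. The last statement of the theorem covers both the egalitarian society and the one with a single owner.
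\end{rem}

In the rest of the section we fix $\tau$ and write $c_\tau=c_\kappa e^{-r\tau}$. We also fix $\beta$ with $\theta r<\beta<\mu$, which is possible because $\theta(\kappa-\theta)<\kappa-1$. Since $\mu>1$, It\^o's formula and Young's inequality give, for adapted $b$,
\begin{equation}\label{L2}
E\,\big(Jb(t)\big)^2\le C\int_0^te^{-(\mu-1)(t-s)}E\,b(s)^2\,ds .
\end{equation}

\subsection{One agent in a varying mean field}

Fix $K\ge1$. For $t\ge2$, a deterministic, positive, continuous function $b$ is called \emph{admissible} if $|b(s)-1|\le Ke^{-\beta s}$ on $[0,t]$ and $b=1$ on $[t-1,t]$. For $\xi\ge0$, let $1+u$ be the density with respect to $\nu$ of $Z=\xi G(t)+Jb(t)$. It is positive, because the kernel of $P_1$ is. The following estimates are uniform in $b$ and $\xi$.

\begin{lem}\label{local}
{\rm(i)} Let $0<a<1$, $a(\kappa-a)<\beta$ and $p=\kappa/(\kappa-a)$. Put $\mathcal E=(1+\xi)^{ap}\,t^{-p/2}e^{-\kappa at}$. Then, for $v>0$ and $0<z<1$,
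\[
\nu(|u|>v)\le C\mathcal E\,v^{-p},\qquad\int|F_z(u)|\,d\nu\le C\mathcal E .
\]
{\rm(ii)} Let $t=t_N+\tau$ and $N^{1/2}\le\xi\le N^{1-\delta}$, with $\delta>0$ fixed. Put
\[
\rho=\exp\Big\{-\frac{\big(\kappa^{-1}\log(N/\xi)-\log\xi+(\kappa-2\theta)t\big)^2}{4t}\Big\},\qquad\alpha=\frac{\rho\,\xi^\theta e^{-\theta rt}}{C_\kappa\sqrt{4\pi t}} .
\]
Then, for $v>0$, $0<z<1$ and every compact interval $I\subset(0,\infty)$,
\begin{align}
\nu(\alpha x^r>v)&=\frac\xi N\Big(c_\tau\rho^{1/\theta}v^{-1/\theta}+o(1)\Big),\label{l1}\\
\int F_z(u)\,d\nu&=\frac\xi N\Big(c_\tau\rho^{1/\theta}\psi(z)+o(1)\Big),\label{l2}\\
\Prob(\alpha Z^r\in I)&=\frac\xi N\Big(c_\tau\rho^{1/\theta}\int_I(1+v)\,\MN(dv)+o(1)\Big).\label{l3}
\end{align}
\end{lem}

\begin{proof}
(i) For a Borel set $A$, let $\varepsilon=\nu(A)^{1/\kappa}$ and $\phi=P_1\mathbf 1_A$. Lemma \ref{reg}, with the exponents $1$ and $a/2$, gives
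\begin{equation}\label{mod}
|\phi(x)-\phi(y)|\le C\varpi(\varepsilon|x-y|),\qquad\varpi(s)=\min\{s,s^{a/2}\}.
\end{equation}
In this proof $G,S,J$ are taken at time $t'=t-1$. Let $\xi_0$ have law $\nu$ and be independent of $B$. Then $\xi_0G+S$ has law $\nu$. Since $E|J(b-1)|\le Ce^{-\beta t}$, we obtain
\begin{equation}\label{diff}
\int_Au\,d\nu=E\big[\phi(\xi G+S)-\phi(\xi_0G+S)\big]+O(\varepsilon e^{-\beta t}).
\end{equation}
The function $\varpi(x)x^{-1-a}$ is integrable. So \eqref{dens} gives, for all $y\ge0$,
\begin{equation}\label{varpi}
E\,\varpi(yG)\le Cy^at^{-1/2}e^{-a(\kappa-a)t}.
\end{equation}
Therefore $|\int_Au\,d\nu|\le C\mathcal E^{1/p}\varepsilon^a=C\mathcal E^{1/p}\nu(A)^{1-1/p}$. The choices $A=\{\pm u>v\}$ prove the first bound. The second follows because $|F_z(v)|\le C\min\{v^2,|v|\}$ and $1<p<2$.

(ii) Formula \eqref{l1} is a direct computation, based on $\nu(x>y)\sim C_\kappa y^{-\kappa}/\kappa$ and $\kappa/r=1/\theta$.

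Take now $a=\theta$, fix $v_0>0$, and let $A$ be any set with $\nu(A)=v_0\xi/N$. Put $\Theta=\xi^\theta t^{-1/2}e^{-\theta rt}$. This is of order $(\xi/N)^\theta$, so $\Theta\varepsilon^\theta$ is of order $\xi/N$. Note also that $\varepsilon\le CN^{-\delta/\kappa}$. We claim that, uniformly in $A$,
\begin{equation}\label{claim}
\int_A(u-\alpha x^r)\,d\nu=o(\xi/N).
\end{equation}

The remainder in \eqref{diff} is $O(N^{-\theta})=o(\xi/N)$. By \eqref{varpi}, replacing $\phi(\xi_0G+S)$ by $\phi(S)$ costs $O(\xi^{-\theta}\Theta\varepsilon^\theta)=o(\xi/N)$. Next, \eqref{mod} gives
\[
|\phi(\xi G+S)-\phi(S)-\phi(\xi G)+\phi(0)|\le C\varepsilon\min\{\xi G,S\}\le C\varepsilon(\xi G)^\theta S^{1-\theta}.
\]
We reverse time and split $\int_0^{t'}G$ into unit intervals. By subadditivity of $s\mapsto s^{1-\theta}$,
\[
E\big[G^\theta S^{1-\theta}\big]\le C\sum_{0\le j\le t'}e^{-\mu j}e^{-\theta r(t'-j)}\le Ce^{-\theta rt}.
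\]
The corresponding error is $O(\Theta\varepsilon\sqrt t)=o(\xi/N)$. So far, $\int_Au\,d\nu=E\phi(\xi G)-\phi(0)+o(\xi/N)$.

We compute this expectation with \eqref{dens}. The Gaussian factor differs from $\rho$ by at most $Ct^{-1/2}(1+|\log\varepsilon x|)$. Hence, by \eqref{mod},
\[
E\phi(\xi G)-\phi(0)=\frac{\xi^\theta e^{-\theta rt'}}{\sqrt{4\pi t}}\Big(\rho\int_0^\infty\frac{\phi(x)-\phi(0)}{x^{1+\theta}}\,dx+o(\varepsilon^\theta)\Big).
\]
We have $x^r\nu(dx)=C_\kappa x^{-1-\theta}e^{-\mu/x}dx$. Also $|\phi(x)-\phi(0)|\le C\varepsilon x$, and so $0\le\phi(0)\le\nu(A)+C\varepsilon$. With the symmetry of $P_1$, this gives
\[
C_\kappa\int_0^\infty\frac{\phi(x)-\phi(0)}{x^{1+\theta}}\,dx=\int\phi\,x^rd\nu+O(\varepsilon)=\int_AP_1(x^r)\,d\nu+O(\varepsilon).
\]
Finally $|P_1(x^r)-e^{-\theta r}x^r|\le C(1+x^{r-1})$. This function belongs to $L^{\kappa/\mu}(\nu)$, so its integral over $A$ is $O(\varepsilon)$. This proves \eqref{claim}.

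It follows that
\begin{equation}\label{inmeas}
\nu(|u-\alpha x^r|>v)=o(\xi/N)\qquad\text{for every }v>0.
\end{equation}
Otherwise, for some $v_0$, one of the sets $\{\pm(u-\alpha x^r)>v\}$ would contain a set $A$ that violates \eqref{claim}. By (i), $\nu(|u|>v)\le C(\xi/N)v^{-1/\theta}$ for all $v$, and $\alpha x^r$ obeys the same bound. Since $1<1/\theta<2$, very small and very large values of these functions contribute arbitrarily small multiples of $\xi/N$ to the integrals of $F_z$. The same bound shows that the integral of $|u|+\alpha x^r$ over a set of measure $o(\xi/N)$ is $o(\xi/N)$. So \eqref{inmeas} allows us to replace $u$ by $\alpha x^r$ in $\int F_z(u)\,d\nu$ and in $\int_{\{\alpha x^r\in I\}}(1+u)\,d\nu$. Then \eqref{l2} and \eqref{l3} follow from \eqref{l1}.
\end{proof}

\subsection{A triangular system}

Label the agents so that $x_1\ge\dots\ge x_N$. From now on $\omega_j=x_j/N$ denotes the initial share of agent $j$. Let $t_1$ be a time with
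\[
(1-o(1))\log N\le rt_1\le2\log N .
\]
The positive martingales
\[
U_j(s)=1+\sqrt2\int_0^sG_j\,dB_j=G_j(s)+\mu\int_0^sG_j
\]
are bounded in $L^2$, because $\kappa>2$. For $1\le i\le N+1$ and $s\ge0$, define
\[
m_i(s)=1+\sum_{j<i}\omega_j\big(U_j(s\wedge(t_1-1))-1\big).
\]
For $i\le N$ put
\[
\xi_i=\frac{x_i}{m_i(t_1)},\qquad b_i=\frac{m_i}{m_i(t_1)},\qquad Z_i(s)=\xi_iG_i(s)+J_ib_i(s).
\]
The point of this construction is that $\xi_i$ and $b_i$ depend only on $B_1,\dots,B_{i-1}$.

\begin{lem}\label{tri}
{\rm(i)} For every $\epsilon>0$ there is $K$ such that, with probability at least $1-\epsilon$, for all $i$,
\begin{equation}\label{good}
1/K\le m_i(t_1)\le K,\qquad|b_i(s)-1|\le Ke^{-\beta s}\quad(s\ge0).
\end{equation}
{\rm(ii)} For every deterministic set $\MI$ of at most $N^{1/3}$ agents, $X=X(t_1)$ and $Z=Z(t_1)$ satisfy
\begin{equation}\label{close}
|X-Z|=O_P(\log N),\qquad|Z|=O_P(\sqrt N),\qquad\sum_{i\in\MI}Z_i=O_P(N^{1/3}).
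\end{equation}
\end{lem}

\begin{proof}
(i) We have $\inf_sU_j(s)\ge\inf_{[0,1]}G_j$. By Jensen's inequality, $1/m_i\le\sum_j\omega_j\sup_{[0,1]}G_j^{-1}$, and this variable has bounded mean. Next, $\Gamma_j=\sup_se^{\beta s}G_j(s)$ satisfies $\Prob(\Gamma_j>v)=v^{-(\kappa-\beta)}$ for $v\ge1$, so it is integrable. For $s\le s'$ we have $|U_j(s)-U_j(s')|\le C\Gamma_je^{-\beta s}$. Markov's inequality for $\sum\omega_j\Gamma_j$ completes the proof of (i).

(ii) Unless stated otherwise, processes are evaluated at $t_1$. By (i), with a factor independent of $i$,
\begin{equation}\label{Zi}
Z_i\le O_P(1)\,(x_iG_i+S_i).
\end{equation}
We have $ES_i^2\le C$ and $E\sum x_iG_i=Ne^{-\mu t_1}\le N^{1/\kappa^2+o(1)}$. This gives the last two bounds in \eqref{close}.

For the first one, write
\[
m=\sum_j\omega_jU_j+M,\qquad M(s)=\frac{\sqrt2}N\sum_j\int_0^sJ_jm\,dB_j .
\]
By \eqref{L2}, $EM(t_1)^2\le Ct_1N^{-1}\sup_{s\le t_1}Em(s)^2$. Since $t_1/N\to0$, this implies $\sup_{s\le t_1}Em(s)^2\le C$, and so $EM(t_1)^2\le Ct_1/N$. Let $R=m-m_{N+1}$. By Doob's inequality and the proof of (i),
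\[
\sup_{s\le t_1}|R(s)|=O_P\big(\sqrt{t_1/N}+e^{-\beta t_1}\big)=O_P\big(\sqrt{t_1/N}\big).
\]
In particular $1/m(t_1)=O_P(1)$. With $e_i=m_{N+1}-m_i$, we have the identity
\[
W_i-mZ_i=(J_iR-RZ_i)+J_ie_i-e_iZ_i .
\]
We bound the three vectors on the right. Since $|J_iR|\le S_i\sup|R|$, the first has norm $O_P(\sqrt{t_1})$.

The ranking of the agents is used here: for all $s$,
\[
Ee_i(s)^2\le C\sum_{j\ge i}\omega_j^2\le C\omega_i .
\]
By \eqref{L2}, the second vector satisfies $\sum_iE(J_ie_i)^2\le C$.

For the third, let $\tilde e_i=|e_{i+1}|+\sqrt{\omega_i}$. This variable is independent of $B_i$, and $E\tilde e_i^2\le C\omega_i$. The sum $\sum\omega_i(U_i(t_1-1)-1)^2$ has bounded mean, so $|e_i|\le O_P(1)\tilde e_i$ with a factor independent of $i$. In view of \eqref{Zi}, it remains to note that $\sum_iE(\tilde e_iS_i)^2\le C$, and that
\[
\sum_iE(\tilde e_ix_iG_i)^{2/3}\le C\sum_i\omega_i^{1/3}\big(N\omega_ie^{-(\kappa-2/3)t_1}\big)^{2/3}=C\big(Ne^{-(\kappa-2/3)t_1}\big)^{2/3}.
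\]
This tends to $0$, because $\kappa-2/3>\kappa-\theta=r$. Since $|v|\le(\sum|v_i|^{2/3})^{3/2}$, the third vector has norm $O_P(1)$.
\end{proof}

\subsection{Detaching a small group of agents}

The error $O_P(\log N)$ in \eqref{close} is erased by running the true dynamics for a further time $T=\sqrt{\log N}$. During this time a small group of agents can be treated as independent of the others.

\begin{lem}\label{detach}
Let $\MI$ be a set of at most $N^{1/3}$ agents. Let $X(0)\in\Sigma_N$ and $Z\in[0,\infty)^N$ be independent of the Brownian motions and satisfy \eqref{close}. Let $V(0)=Z$, and let $V_i$ solve \eqref{one}, driven by $B_i$, with
\[
b=1\quad\text{if }i\in\MI,\qquad b=\frac1N\sum_{j\notin\MI}V_j\quad\text{if }i\notin\MI .
\]
Then $\bar V(T)=1+o_P(1)$ and $|X(T)-V(T)/\bar V(T)|=o_P(1)$.
\end{lem}

\begin{proof}
By \eqref{close}, $|\bar Z-1|=O_P(N^{-1/2}\log N)$ and $|X(0)-Z/\bar Z|=O_P(\log N)$. Let $W$ solve \eqref{BM} with $W(0)=Z$, and let $m=\bar W$. Lemma \ref{contr} with $q=2$ gives $|X(T)-W(T)/m(T)|=o_P(1)$.

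Condition on initial data that satisfy \eqref{close} with a fixed constant. For $s\le T$, \eqref{crude} and Minkowski's inequality give
\[
E|W(s)|^2\le N^{1+o(1)},\qquad E(m(s)-1)^2\le N^{-1+o(1)},\qquad E\Big(\sum_{i\in\MI}V_i(s)\Big)^2\le CN^{2/3}.
\]
Let $\Delta=W-V$. Then $\Delta_i=J_i(m-1)$ for $i\in\MI$, and $\Delta_i=J_i(\bar\Delta+N^{-1}\sum_{j\in\MI}V_j)$ otherwise. By \eqref{L2} and $N\bar\Delta^2\le|\Delta|^2$,
\[
E|\Delta(s)|^2\le C\int_0^s\big(E|\Delta(s')|^2+N^{-1/3}\big)\,ds' .
\]
Gronwall's lemma gives $E|\Delta(T)|^2\le N^{-1/3+o(1)}$. We conclude with $\bar V=m-\bar\Delta$ and $V/\bar V-W/m=(\bar\Delta\,W/m-\Delta)/\bar V$.
\end{proof}

\subsection{Proof of Theorem \ref{cutoff}}

Take any sequence of initial states, ranked as above. Let $t=t_N+\tau$ and $t_1=t-T$. Choose $\delta>0$ so small that $\theta-\delta\ge2/3$ and $\theta+3\delta\le1$, and let
\[
\MI=\{i:\ N^{\theta-\delta}\le x_i\le N^{\theta+\delta}\}.
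\]
This set has at most $N^{1/3}$ elements. Put $Y_i=Z_i(t)$ for $i\in\MI$, and $Y_i=Z_i(t_1)$ otherwise.

\emph{Step 1: the law of $Y$.} We show that
\begin{equation}\label{step1}
\limsup_{N\to\infty}\|\mathrm{Law}(Y)-\nu^{\otimes N}\|_{TV}\le\Psi(c_\tau).
\end{equation}
We use the classical method of conditional Hellinger integrals \cite{JS}. By Kolmogorov's inequality,
\begin{equation}\label{kolm}
\max_i\Big|\sum_{j\in\MI,\,j<i}\omega_j\big(U_j(t_1-1)-1\big)\Big|=o_P(1).
\end{equation}
The $U_j$ are positive, so $m_i(t_1)\ge\sum_{j\in\MI}\omega_j-o_P(1)$ for all $i$. Together with Lemma \ref{tri}(i), this gives $\sum_{i\in\MI}\xi_i/N\le1+o_P(1)$.

Fix $c'>c_\tau$ and $\epsilon>0$, and take $K$ from Lemma \ref{tri}. Let $E_i$ be the event that \eqref{good} holds for the index $i$ and that $c_\tau\sum_{j\in\MI,\,j\le i}\xi_j\le c'N$. Outside $E_i$, replace $Y_i$ by an independent sample of $\nu$. This changes $Y$ with probability at most $\epsilon+o(1)$.

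Let $\MF_i$ be generated by the first $i$ Brownian motions and the first $i$ auxiliary samples. Then $E_i\in\MF_{i-1}$. Let $1+u_i>0$ be the density, with respect to $\nu$, of the law of $Y_i$ given $\MF_{i-1}$. Lemma \ref{local} applies to $u_i$ on $E_i$, and $u_i=0$ elsewhere. Define
\[
L=\prod_{i=1}^N\big(1+u_i(Y_i)\big),\qquad d\Q=L^{-1}d\Prob .
\]
Then $\Q$ is a probability under which $Y_i$ has law $\nu$ given $\MF_{i-1}$. Hence the modified vector $Y$ is within distance $E_\Q(1-L)_+$ of $\nu^{\otimes N}$. Successive conditioning also gives
\begin{equation}\label{mart}
E_\Q\Big[L^z\prod_{i=1}^N\Big(1+\int F_z(u_i)\,d\nu\Big)^{-1}\Big]=1,\qquad0<z<1 .
\end{equation}

The agents outside $\MI$ do not contribute to this product. To see it, let $\zeta>0$ be small. Take $s=1+\zeta$ if $x_i<N^{\theta-\delta}$, and $s=1-\zeta$ if $x_i>N^{\theta+\delta}$. We apply Lemma \ref{local}(i) at time $t_1$ with $a=\kappa s/(\kappa+s)$. Then $a$ is close to $\theta$, $ap=s$, and $\kappa a/r=1+\theta(s-1)+O(\zeta^2)$. In both cases $(1+x_i)^{s-1}\le CN^{\theta(s-1)-\zeta\delta}$. Therefore, for $\zeta$ small enough,
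\[
\sum_{i\notin\MI}\int|F_z(u_i)|\,d\nu\le\sum_i\frac{1+x_i}N\,N^{-\zeta\delta+O(\zeta^2)+o(1)}=o(1).
\]
For $i\in\MI$ we use \eqref{l2}, writing $\rho_i$ for the value of $\rho$ at $\xi_i$. We obtain, with an error bounded by a deterministic null sequence,
\[
\prod_{i=1}^N\Big(1+\int F_z(u_i)\,d\nu\Big)=e^{\hat c\,\psi(z)+o(1)},\qquad\hat c=c_\tau\sum_{i\in\MI}\mathbf 1_{E_i}\,\rho_i^{1/\theta}\,\frac{\xi_i}N\le c' .
\]

Given $\MF_N$, let $\Lambda'$ have the law of $\Lambda_{c'-\hat c}$, with $\Lambda_0=1$. By \eqref{mart}, $E_\Q(L\Lambda')^z\to e^{c'\psi(z)}$ for $0<z<1$. The variables $L\Lambda'$ have mean one, and the moments of order $z\in(0,1)$ determine a law on $[0,\infty)$. So $L\Lambda'$ converges in law to $\Lambda_{c'}$. By Jensen's inequality,
\[
E_\Q(1-L)_+\le E_\Q(1-L\Lambda')_+\longrightarrow\Psi(c').
\]
Letting $\epsilon\to0$ and $c'\downarrow c_\tau$ proves \eqref{step1}.

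If $\sum_{i\in\MI}\omega_i\to0$, then $\sum_{i\in\MI}\xi_i/N=o_P(1)$. Any $c'>0$ is then allowed, and the limit in \eqref{step1} is $0$.

\emph{Step 2: the equilibrium.} Consider for a moment the triangular system with $t_1=2r^{-1}\log N$. By Lemma \ref{local}(i) with $a=\theta$, the sum over all agents of the quantities $\mathcal E$ is $o(1)$. The argument of Step 1, with $\MI$ empty, shows that the law of $Z(t_1)$ is within $o(1)$ of $\nu^{\otimes N}$, uniformly in the initial state. We draw this state from $\Pi_N$, restore the original labels, and use Lemma \ref{tri}(ii). This gives a coupling of $X^*$, of law $\Pi_N$, and $Z^*$, of law $\nu^{\otimes N}$, with $|X^*-Z^*|=O_P(\log N)$. The other two bounds in \eqref{close} hold for $Z^*$ because $\nu$ has finite variance.

\emph{Step 3: the upper bound.} Return to $t_1=t-T$. We apply Lemma \ref{detach} on $[t_1,t]$ to the pair $(X(t_1),Z(t_1))$. For $i\in\MI$ the final value of $V_i$ is $Z_i(t)=Y_i$. The other final values are functions of $(Y_i)_{i\notin\MI}$ and of the increments of $(B_i)_{i\notin\MI}$ on $[t_1,t]$. These increments are independent of $Y$. Thus $X(t)$ is at distance $o_P(1)$ from a vector with law $\mathrm{Law}(Y)\,\mathcal K$, where the Markov kernel $\mathcal K$ depends only on $N$ and $\MI$.

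The same lemma applies to $(X^*,Z^*)$, with the same set $\MI$. Since $\Pi_N$ and $\nu$ are invariant, a vector with law $\Pi_N$ is at distance $o_P(1)$ from one with law $\nu^{\otimes N}\mathcal K$. Now apply $\MP_{t_0}$ to these four laws. By Lemma \ref{feller}, for every $t_0>0$,
\[
d_N(x,t+t_0)\le\big\|\big(\mathrm{Law}(Y)-\nu^{\otimes N}\big)\mathcal K\MP_{t_0}\big\|_{TV}+o(1)\le\Psi(c_\tau)+o(1).
\]
The sequence of states, $\tau$ and $t_0$ are arbitrary, and $\Psi$ is continuous. Hence $\limsup d_N(t_N+\tau)\le\Psi(c_\tau)$. The last statement of the theorem follows in the same way from the end of Step 1, since its hypothesis is preserved when $\delta$ is reduced.

\emph{Step 4: the lower bound.} Start from $x^o$, so that $\MI=\{1,\dots,n\}$ for large $N$. By \eqref{kolm}, $\xi_i=(1+o_P(1))N/n$ uniformly in $i\le n$. By \eqref{center}, $\rho_i=1+o_P(1)$. Let $\alpha$ be the constant of Lemma \ref{local}(ii) for $\xi=N/n$. Then \eqref{l3} gives, uniformly in $i\le n$,
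\[
n\,\Prob\big(\alpha Z_i(t)^r\in I\,\big|\,\MF_{i-1}\big)=c_\tau\int_I(1+v)\,\MN(dv)+o_P(1).
\]
By successive conditioning in the Laplace functional, the point process $\{\alpha Z_i(t)^r\}_{i\le n}$ converges in law to the Poisson process on $(0,\infty)$ with intensity $c_\tau(1+v)\MN$. Lemma \ref{detach} gives $X_i(t)=(1+o_P(1))Z_i(t)+o_P(1)$, uniformly in $i\le n$. Since $\alpha\to0$, the process $\{\alpha X_i(t)^r\}_{i\le n}$ has the same limit.

Under $\Pi_N$, Step 2 and Lemma \ref{detach} compare the first $n$ coordinates, in the same way, with independent samples of $\nu$. By \eqref{l1}, the process $\{\alpha x_i^r\}_{i\le n}$ then converges to the Poisson process with intensity $c_\tau\MN$. The total variation distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Hence $\liminf d_N(x^o,t_N+\tau)\ge\Psi(c_\tau)$. \qed

\section{Conclusions}

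For the Fokker--Planck equation \eqref{FP}, the exact rate of relaxation in entropy is fixed by the tail of the datum and by its first moment that differs from the equilibrium one. A society of $N$ agents with $\kappa>2$ relaxes abruptly at the time $t_N$, and the last visible trace of its initial state is the wealth of the richest members of a former oligarchy. For $1<\kappa\le2$, Theorem \ref{order} gives the order of the time of relaxation, but we have not proved cutoff. In that range the estimates in $L^2$ of Section \ref{sec:cutoff} are not available, and we do not know whether $t_N$ remains the right time.

\end{document}
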